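# Truncation error of QR decomposition with pivoting for matrices with a prescribed sparsity pattern

Claude

*Autonomous unpublished manuscript*

**Abstract** The 2-norm error of rank-$k$ approximation by QR decomposition with pivoting (pivoted QR) can exceed that of singular value decomposition (SVD) by a factor exponential in $k$. We determine which sparsity patterns prevent this in exact arithmetic. Let $P$ be a pattern with $n$ columns that admits rank greater than $k$, and let $\Lambda_k(P)$ be the least upper bound of the ratio of the two errors over real matrices that vanish outside $P$. Let $t$ be the largest number of nonzeros in a column of the inverse of a $(k+1)\times(k+1)$ submatrix of such a matrix. We prove that
$$2^{(t-2)/4}\le\Lambda_k(P)\le 2^{t-1}\sqrt{2(k+3-t)(n-k)},$$
and that each bound is attained within a factor of 6 whenever $2\le t\le k+1\le n$. Hence the ratio is polynomially bounded in $n$ if and only if $t=O(\log n)$. Pivoted QR fails exponentially even on bidiagonal matrices, for which the least upper bound lies between $2^{k/4}$ and $5\cdot2^{k/4}$ when $2\le k<n$.

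**Keywords** Error analysis · Pivoting · QR decomposition · Singular values · Sparse matrices

**Mathematics Subject Classification** 65F55 · 65F50 · 15A45

## 1 Introduction

### 1.1 Low-rank approximation

A rank-$k$ approximation replaces $A\in\mathbb R^{m\times n}$ by the product of an $m\times k$ matrix and a $k\times n$ matrix. Throughout, arithmetic is exact and $1\le k<\operatorname{rank}A$. Zero rows are appended where necessary so that $m\ge n$. The smallest possible error in the 2-norm is given by SVD and equals
$$SVD_k(A)=\sigma_{k+1}(A).$$

Pivoted QR [4] is a cheaper alternative. At each step it selects a column that is farthest from the span of the columns already selected. This produces $A\Pi=QR$, where $\Pi$ is a permutation matrix and the upper triangular factor satisfies
$$r_{ll}^2\ge\sum_{i=l}^{j}r_{ij}^2\qquad(l<j).\tag{1}$$
Write $A\Pi=(A_1\ A_2)$, where $A_1$ has $k$ columns. The truncation error is the 2-norm of the trailing block of $R$, that is,
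$$pivotQR_k(A)=\min_X\|A_2-A_1X\|_2 .$$
We study the ratio $\rho_k(A)=pivotQR_k(A)/SVD_k(A)$.

### 1.2 Truncation error of pivoted QR

Kahan [11] showed that $\rho_k(A)$ can be exponentially large, and $\rho_k(A)\le2^k\sqrt{n-k}$ always holds [10]. Kawamura and Suda found the exact worst case.

**Theorem 1** [12] *For $m\ge n>k$, the least upper bound of $\rho_k(A)$ over $A\in\mathbb R^{m\times n}$ is $\sqrt{\frac{4^k-1}{3}(n-k)+1}$.*

They close by asking for restrictions on $A$ under which this bound becomes much smaller. A similar question appears in [1, Sect. 4.1]. Some restrictions on the values of the entries have been examined. Gilles [9] derives convergence rates from the decay of the singular values. Cortinovis, Kressner and Massei [6] prove a polynomial bound for complete pivoting on doubly diagonally dominant matrices. On the negative side, orthonormal rows do not prevent pivoted QR from selecting an ill-conditioned block [5].

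Restrictions on the positions of the entries have been studied for the growth factor of Gaussian elimination with partial pivoting. Wright [14] gave sparse matrices with exponential growth, and Shah and Urschel [13] determined how sparse a matrix with maximal growth can be. For pivoted QR, we know of no earlier bound on $\rho_k$ that depends on the sparsity pattern, and of no earlier bidiagonal example with an exponential ratio.

### 1.3 Sparsity patterns

A *pattern* is a set $P\subset\{1,\dots,m\}\times\{1,\dots,n\}$, and $\mathcal M(P)$ is the space of real matrices that vanish outside $P$. We always assume that $\mathcal M(P)$ contains a matrix of rank greater than $k$.

**Definition 1** $\Lambda_k(P)$ is the least upper bound of $\rho_k(A)$ over all $A\in\mathcal M(P)$ of rank greater than $k$ and all ways of breaking ties.

**Definition 2** $\tau_k(P)$ is the largest number of nonzeros in a column of $M^{-1}$, where $M$ ranges over the nonsingular $(k+1)\times(k+1)$ submatrices of matrices in $\mathcal M(P)$.

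Thus $1\le\tau_k(P)\le k+1$. We show that this one number controls the worst case on every pattern: up to a polynomial factor, $\Lambda_k(P)$ lies between $2^{\tau_k(P)/4}$ and $2^{\tau_k(P)}$. Both ends occur.

The number of nonzeros is a poor guide. A square pattern consisting of the diagonal and one full row has $\Lambda_k\le\sqrt{2(k+1)(n-k)}$, whereas its transpose has $\Lambda_k\ge2^{(k-1)/4}$. There is also a pattern with only $n+2k-1$ positions on which the least upper bound is exactly that of Theorem 1.

The two bounds are proved in Sects. 3 and 4. Sect. 5 treats their sharpness and particular patterns, and the main theorem is stated in Sect. 6.

## 2 Preliminaries

For a set $E$ of column indices and $j\notin E$, let $d(E,j)$ be the distance from column $j$ to the span of the columns in $E$. Then
$$d(E,j)^2=\min\{\|Ax\|^2:\ x_j=1,\ x_i=0\text{ for }i\notin E\cup\{j\}\}.\tag{2}$$
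If the columns in $E$ are independent, this is a diagonal entry of the Schur complement of $A^TA$ obtained by eliminating $E$. Pivoted QR maximizes $d(E,j)$, where $E$ is the set selected so far.

Let $\hat A$ consist of the first $k+1$ selected columns. Let $\hat R$ be the leading block of $R$ of order $k+1$, and let $r=|r_{k+1,k+1}|>0$. Each column of the trailing block of $R$ has norm at most $r$, and deleting columns does not increase singular values. Therefore
$$pivotQR_k(A)\le\sqrt{n-k}\;r,\qquad SVD_k(A)\ge\sigma_{\min}(\hat R).\tag{3}$$
Condition (1) gives $|r_{ll}|\ge|r_{lj}|$ and $|r_{ll}|\ge|r_{jj}|$ for $l<j$. It is also inherited by principal submatrices of $R$.

Ties and accidental zeros play no role in Definition 1.

**Lemma 1** *$\Lambda_k(P)$ is unchanged if we admit only matrices that are nonzero at every position of $P$ and have no tie in the first $k$ steps.*

*Proof* Given $A$ and a greedy order, multiply the $j$th selected column by $(1-\delta)^j$, where $0<\delta<1$. The pattern and the spans are unchanged, and each of the first $k$ choices becomes strict. These choices persist in a neighborhood of the new matrix in $\mathcal M(P)$, and this neighborhood contains matrices with no zero in $P$. For a fixed choice of $k$ independent columns, the ratio is continuous. Letting $\delta\to0$ proves the lemma. □

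Next we describe $\tau_k(P)$ combinatorially. The argument is the standard one for predicting the structure of an inverse [8].

**Definition 3** Let $t\le k+1$. A *$(k,t)$-tree* of $P$ consists of $k+1$ rows and $k+1$ columns, each renumbered $1,\dots,k+1$, and indices $p(i)<i$ for $i=2,\dots,t$, such that
$$(i,i)\in P\quad(1\le i\le k+1),\qquad(i,p(i))\in P\quad(2\le i\le t).$$

The edges $\{i,p(i)\}$ form a tree on the columns $1,\dots,t$, and distinct edges belong to distinct rows.

**Lemma 2** *$\tau_k(P)$ is the largest $t$ for which $P$ has a $(k,t)$-tree.*

*Proof* Given a $(k,t)$-tree, put $1$ at each $(i,i)$, put $-1$ at each $(i,p(i))$, and put $0$ elsewhere. The first column of the inverse of this submatrix is $e_1+\dots+e_t$.

Conversely, let $y$ be a column of $M^{-1}$ with $t$ nonzeros. Since $\det M\ne0$, we can renumber the rows and columns so that $M$ has a nonzero diagonal and $My=e_1$. Draw an arc $j\to i$ whenever $m_{ij}\neq0$, and let $S$ be the set of indices reachable from $1$. Then $M(S^c,S)=0$, so $M(S^c,S^c)$ is nonsingular and annihilates $y_{S^c}$. Hence $y_{S^c}=0$ and $|S|\ge t$. Numbering $S$ in the order of a search from $1$ gives a $(k,t)$-tree. □

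## 3 Evaluation from above

A right singular vector for the smallest singular value of $\hat A$ may have no zero entry, however sparse $A$ is. We show that sparse vectors nevertheless suffice to estimate $\sigma_{\min}(\hat A)$. The tool is the Cauchy–Binet expansion that is used in [2] to express least squares solutions through square subsystems. In the language of [3], it bounds the factor width of $(\hat A^T\hat A)^{-1}$.

**Lemma 3** *Let $A\in\mathcal M(P)$ and $G=\hat A^T\hat A$. There are finitely many vectors $y_J$, each with at most $\tau_k(P)$ nonzeros, such that*
$$G^{-1}=\sum_Jy_Jy_J^T .$$

*Proof* For each set $J$ of $k$ rows, define $y_J\in\mathbb R^{k+1}$ by
$$(y_J)_j=\frac{(-1)^j\det\hat A(J,\{1,\dots,k+1\}\setminus\{j\})}{\sqrt{\det G}}.$$
Applying the Cauchy–Binet formula to the cofactors of $G$ gives the identity.

Suppose that $y_J\ne0$. Then the rows in $J$ are independent and orthogonal to $y_J$. Since $\hat A$ has rank $k+1$, one more row completes them to a nonsingular submatrix $M$. The vector $My_J$ has exactly one nonzero entry, so $y_J$ is a multiple of a column of $M^{-1}$. □

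The next lemma shows that the exponential factor depends only on the size of the support. Put $\kappa_t=(4^{t-1}+2)/3$.

**Lemma 4** *Let $y\in\mathbb R^{k+1}$ have at most $t$ nonzeros, and let $z=\hat Ry$. Then*
$$r^2\|y\|^2\le2^t\sum_{j=1}^{k+1}2^{\min(j,t)-1}z_j^2\qquad\text{and}\qquad r^2\|y\|^2\le\kappa_t\|z\|^2 .$$

*Proof* Let $S=\{j_1<j_2<\cdots\}$ be the support of $y$, and let $R_S=\hat R(S,S)$. Then $z_S=R_Sy_S$. Write $R_S=DU$ with $D$ diagonal and $U$ unit upper triangular. The diagonal entries of $D$ have modulus at least $r$, and the entries of $U$ have modulus at most $1$.

By back substitution, the entries of column $a$ of $U^{-1}$, read upward from the diagonal, are bounded in modulus by $1,1,2,\dots,2^{a-2}$. This column therefore has norm at most $2^{a-1}$, and
$$r\|y\|\le\sum_a2^{a-1}|z_{j_a}|.$$
The first inequality follows from the Cauchy–Schwarz inequality, because $\sum_a2^{a-1}\le2^t$ and $a\le\min(j_a,t)$.

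The matrix $R_S$ satisfies (1), so it is its own pivoted QR factor. Theorem 1 with rank $|S|-1$ gives $r^2\le\kappa_{|S|}\,\sigma_{\min}(R_S)^2$; for $|S|=1$ this is trivial. Since $\|z\|\ge\|R_Sy_S\|$, the second inequality follows. □

**Proposition 1** *If $\tau_k(P)\le t\le k+1$, then*
$$\Lambda_k(P)^2\le(n-k)\min\left\{2^{2t-1}(k+3-t),\ \frac{4^{t-1}+2}{3}(k+1)\right\}.$$

*Proof* Take the vectors of Lemma 3 and put $z_J=\hat Ry_J$. Since $G=\hat R^T\hat R$, we have $\sum_Jz_Jz_J^T=I$. Thus $\sum_J(z_J)_j^2=1$ for every $j$. Moreover,
$$\sigma_{\min}(\hat R)^{-2}\le\operatorname{tr}G^{-1}=\sum_J\|y_J\|^2 .$$
Summing the first inequality of Lemma 4 over $J$ gives
$$\frac{r^2}{\sigma_{\min}(\hat R)^2}\le2^t\sum_{j=1}^{k+1}2^{\min(j,t)-1}\le2^{2t-1}(k+3-t).$$
Summing the second gives the bound $\kappa_t(k+1)$ for the same quotient. Now apply (3). □

## 4 Evaluation from below

In this section we show that every tree, whatever its shape, supports an exponentially bad matrix. The columns are treated as the vertices of an electrical network [7]. The construction makes each pair of pivots contribute a factor $\sqrt2$.

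**Lemma 5** *The vertices of a tree with $2s+1$ vertices can be named $v_0,u_1,v_1,\dots,u_s,v_s$ so that, for each $l\ge1$, both $u_l$ and $v_l$ have a neighbor in*
$$S_{l-1}=\{v_0,u_1,v_1,\dots,u_{l-1},v_{l-1}\}.$$

*Proof* Let $v_0$ be a centroid, so that each branch at $v_0$ has at most $s$ vertices. Suppose that $2j>0$ vertices are still unnamed and that each branch contains at most $j$ of them. At least two branches then contain unnamed vertices.

Take the two branches that contain the most, and name in each an unnamed vertex closest to $v_0$. Its neighbor in the direction of $v_0$ has already been named. These two branches now contain at most $j-1$ unnamed vertices each. Any other branch contains at most $\lfloor2j/3\rfloor\le j-1$. Hence the process can be continued to the end. □

We say that the two edges joining $u_l$ and $v_l$ to $S_{l-1}$ have *level* $l$. These $2s$ edges are all the edges of the tree. For $0<h<1$, define
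$$\mathcal E(x)=\sum_{\text{edges }\{a,b\}}h^{\operatorname{level}\{a,b\}}(x_a-x_b)^2 .$$
Let $\mathcal E(E,j)$ be the minimum of $\mathcal E(x)$ over the vectors $x$ that satisfy $x_j=1$ and vanish outside $E\cup\{j\}$.

**Lemma 6** *Fix the tree and $1\le l\le s$, and let $h\to0$.*

*(a) If $E=S_{l-1}\setminus\{v_{l-1}\}$, then $\mathcal E(E,v_{l-1})=(2+o(1))h^l$, and $\mathcal E(E,j)\le(1+o(1))h^l$ for $j\in\{u_l,v_l\}$.*

*(b) If $E=S_{l-1}$, then $\mathcal E(E,j)=(\frac12+o(1))h^l$ for $j\in\{u_l,v_l\}$.*

*In both cases, $\mathcal E(E,j)=o(h^l)$ for $j\notin S_l$.*

*Proof* Let $\chi$ be the indicator vector of $S_{l-1}$. The upper estimates follow by taking $x=\chi$ for the first claim of (a), $x=e_j+\chi/2$ for (b), and $x=e_j$ for the other claims.

For the lower estimates, note that $S_{l-1}$ is connected by edges of weight at least $h^{l-1}$. A minimizer has $\mathcal E(x)=O(h^l)$, so it varies by $O(h^{1/2})$ on $S_{l-1}$. In (a) with $j=v_{l-1}$, it therefore equals $1+o(1)$ on $S_{l-1}$, and the two edges of level $l$ contribute $(2+o(1))h^l$. In (b), they contribute $h^l((1-x_a)^2+x_b^2)$ for some $a,b\in S_{l-1}$. This is at least $h^l(1-|x_a-x_b|)^2/2$. □

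**Proposition 2** *Let $t=\tau_k(P)$ and $s=\lfloor(t-1)/2\rfloor$. Then*
$$\Lambda_k(P)^2\ge3\cdot2^s-2\ge2^{(t-2)/2}.$$

*Proof* The second inequality follows from $3\cdot2^s-2\ge2^s$. The first is trivial for $s=0$, so let $s\ge1$.

By Lemma 2, $P$ has a $(k,2s+1)$-tree. Name its vertices as in Lemma 5. Fix $0<\lambda<1$ and assign the weights
$$w_{v_l}=(2\lambda^2)^{s-l},\qquad w_{u_l}=\lambda w_{v_l}.$$
They satisfy
$$\frac2{w_{v_{l-1}}}>\frac1{w_{u_l}}>\frac1{w_{v_l}}.\tag{4}$$
Define a lower triangular matrix $M_\epsilon$ of order $2s+1$ by $(M_\epsilon x)_1=\epsilon x_1$ and
$$(M_\epsilon x)_i=h^{\operatorname{level}\{i,p(i)\}/2}\left(\frac{x_i}{\sqrt{w_i}}-\frac{x_{p(i)}}{\sqrt{w_{p(i)}}}\right)\qquad(2\le i\le2s+1).$$

For $M_0$, formula (2) gives $d(E,j)^2=\mathcal E(E,j)/w_j$. By Lemma 6 and (4), we can fix $h$ so small that pivoted QR on $M_0$ selects $v_0,u_1,v_1,\dots,v_{s-1},u_s$ in this order, without ties. The kernel of $M_0$ is spanned by $y=(\sqrt{w_j})_j$, which has no zero entry. Hence any $2s$ columns of $M_0$ are independent, and the same choices are made on $M_\epsilon$ for all small $\epsilon>0$.

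Let $G_\epsilon=M_\epsilon^TM_\epsilon$. The remaining column is $v_s$, and its squared distance from the span of the others is $1/(G_\epsilon^{-1})_{v_sv_s}$. The adjugate of $G_0$ is a positive multiple of $yy^T$. Therefore
$$\rho_{2s}(M_\epsilon)^2=\frac{\|\operatorname{adj}G_\epsilon\|_2}{(\operatorname{adj}G_\epsilon)_{v_sv_s}}\ \longrightarrow\ \frac{\sum_jw_j}{w_{v_s}}\qquad(\epsilon\to0).$$
As $\lambda\to1$, this limit tends to $2^s+2(2^{s-1}+\dots+1)=3\cdot2^s-2$.

Finally, place $M_\epsilon$ in the first $2s+1$ rows and columns of the $(k,2s+1)$-tree. Put a number greater than $\|M_\epsilon\|_2$ at $(i,i)$ for $2s+1<i\le k+1$, and put zeros everywhere else. The resulting matrix $A$ belongs to $\mathcal M(P)$. Pivoted QR selects the $k-2s$ large columns first, so $\rho_k(A)=\rho_{2s}(M_\epsilon)$. □

## 5 Evaluation for particular patterns

### 5.1 Bidiagonal matrices

If $A$ is bidiagonal, then $A^TA$ is tridiagonal. We show that no such matrix exceeds the rate of Sect. 4.

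**Lemma 7** *Let $R$ be a nonsingular upper triangular matrix that satisfies (1), and suppose that $R^TR$ is tridiagonal after a symmetric permutation. Write $R=DU$ with $D$ diagonal and $U$ unit upper triangular. Then*
$$|(U^{-1})_{iq}|\le2^{(q-i)/4}\qquad(i\le q).$$

*Proof* Let $H$ be the leading block of $R^TR$ of order $q$, and let $x$ consist of the first $q$ entries of column $q$ of $U^{-1}$. Then $x_q=1$ and $Hx=r_{qq}^2e_q$.

The vector $x$ vanishes outside the irreducible block of $H$ that contains $q$. Eliminations in the other blocks do not affect this block, and discarding them does not increase $q-i$. We may therefore assume that $H$ is irreducible. After changes of sign, its nonzero off-diagonal entries are negative. Then $H^{-1}$ is entrywise positive, so $x>0$.

Let $X=\operatorname{diag}(x)$. The matrix $XHX$ is the Laplacian of a path with positive conductances, plus $r_{qq}^2e_qe_q^T$. Place the vertices of the path on the real line so that the gap between adjacent vertices is the reciprocal of their conductance. Eliminating an interior vertex other than $q$ merges its two gaps. Eliminating an end vertex other than $q$ deletes its gap.

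Denote the position of vertex $q-j$ by $\xi_j$, and put $w_j=x_{q-j}^2$, so that $w_0=1$. For $i\le j$, let $g_j(i)$ be the sum of the reciprocal distances from $\xi_i$ to its one or two neighbors in $\{\xi_0,\dots,\xi_j\}$. When exactly these points remain, the diagonal entry of the Schur complement of $H$ at $\xi_i$ is $g_j(i)/w_i$, increased by $r_{qq}^2$ if $i=0$. The point $\xi_j$ is selected at this stage. Hence
$$w_j\le w_i\,\frac{g_j(j)}{g_j(i)}\qquad(i<j).\tag{5}$$

For $j\ge1$, let $\xi_i$ be a nearest neighbor of $\xi_j$ in $\{\xi_0,\dots,\xi_j\}$, at distance $a$. If $\xi_j$ has a second neighbor, at distance $b\ge a$, put $\theta_j=a/(a+b)$. Otherwise put $\theta_j=0$. Then $0\le\theta_j\le1/2$ and $g_j(j)=1/(a(1-\theta_j))$. Since $g_j(i)\ge1/a$, inequality (5) gives
$$w_j\le\frac{w_i}{1-\theta_j}.\tag{6}$$

This can be improved when $i=j-1\ge1$. Write $\theta=\theta_j$ and $\eta=\theta_{j-1}$, and suppose that both are positive. In $\{\xi_0,\dots,\xi_{j-1}\}$, one gap at $\xi_{j-1}$ has length $a+b$. The other has length at most $(a+b)(1-\eta)/\eta$, and it is unaffected by $\xi_j$. Thus $g_j(j-1)\ge\frac1a\left(1+\frac{\theta\eta}{1-\eta}\right)$, and
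$$w_j\le w_{j-1}\,\frac{1-\eta}{(1-\theta)(1-\eta+\theta\eta)}.\tag{7}$$
If $\theta=0$ or $\eta=0$, then (7) reduces to (6) and also holds.

We now prove by induction on $j\ge1$ that
$$w_j\le\max\left\{\frac{2^{(j-2)/2}}{1-\theta_j},\ \frac{2^{(j-1)/2}}{1-\theta_j^2}\right\}.\tag{8}$$
Since $\theta_j\le1/2$ and $4/3<\sqrt2$, inequality (8) implies $w_j\le2^{j/2}$, which is the assertion of the lemma.

For $j=1$ we have $\theta_1=0$, and (6) gives $w_1\le1$. Let $j\ge2$. If $i\le j-2$, then $w_i\le2^{(j-2)/2}$, and (6) gives (8). If $i=j-1$, then (7) and the induction hypothesis give
$$w_j\le\frac1{1-\theta}\max\left\{\frac{2^{(j-3)/2}}{1-\eta+\theta\eta},\ \frac{2^{(j-2)/2}}{(1+\eta)(1-\eta+\theta\eta)}\right\}.$$
The first denominator in the braces is at least $(1+\theta)/2$. The second is concave in $\eta\in[0,1/2]$, so it is at least $\min\{1,\frac34(1+\theta)\}$. Using $4/3<\sqrt2$ once more, we obtain (8). □

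**Proposition 3** *Suppose that $A^TA$ is tridiagonal and that its irreducible diagonal blocks have order at most $b$. Let $t=\min(b,k+1)$. Then*
$$\rho_k(A)\le(2+2\sqrt2)\,2^{(t-1)/4}.$$

*Proof* Write $\hat R=DU$ as in Lemma 7. After a symmetric permutation, $\hat R$ and $U$ are block diagonal with upper triangular blocks of order at most $t$. Lemma 7 applies to each block and bounds the squared Frobenius norm of the corresponding block of $U^{-1}$ by
$$\sum_{j=0}^{t-1}(t-j)2^{j/2}\le\frac{2^{(t-1)/2}}{(1-2^{-1/2})^2}.$$
Hence $r/\sigma_{\min}(\hat R)\le\|U^{-1}\|_2\le(2+\sqrt2)2^{(t-1)/4}$.

Let $C$ be the Schur complement of $A^TA$ after $k$ steps, with the remaining indices in their original order. It is tridiagonal and positive semidefinite, and its diagonal entries are at most $r^2$. With $J=\operatorname{diag}((-1)^i)$, the matrix $2\operatorname{diag}(C)-C=JCJ$ is positive semidefinite. Thus $pivotQR_k(A)^2=\|C\|_2\le2r^2$. The second inequality of (3) completes the proof. □

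**Corollary 1** *Let $P$ be the upper or lower bidiagonal $n\times n$ pattern, and let $2\le k<n$. Then*
$$2^{k/4}\le\Lambda_k(P)\le5\cdot2^{k/4}.$$

*Proof* Lemma 2 gives $\tau_k(P)=k+1$. For $s=\lfloor k/2\rfloor\ge1$, we have $3\cdot2^s-2\ge2^{s+1}\ge2^{k/2}$. Apply Propositions 2 and 3. □

### 5.2 Patterns with a large ratio

The next two constructions adapt Kahan's matrix and the test vector used in [12, Sect. 4].

**Proposition 4** *For $2\le t\le k<n$, there is a pattern $P$ with $n$ columns such that $\tau_k(P)=t$ and*
$$\Lambda_k(P)^2\ge(n-k)\left(\frac{4^{t-1}-1}{3}(k+1-t)+1\right).$$

*Proof* Let $d=t-1$, $0<h<1$ and $c=\sqrt{1-h^2}$. Let $K$ be the $k\times k$ matrix with rows
$$h^{i-1}\Big(e_i-c\sum_{j=i+1}^ke_j\Big)^T\quad(i\le d),\qquad h^de_i^T\quad(d<i\le k).$$
Let $A$ be the direct sum of $K$ and the $1\times(n-k)$ matrix $(h^d\ \cdots\ h^d)$, and let $P$ be its pattern. A nonsingular submatrix of order $k+1$ consists of the leading block and one entry of the last row. It follows that $\tau_k(P)=d+1=t$.

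The identity $c^2\sum_{i=l}^{\mu-1}h^{2i-2}+h^{2\mu-2}=h^{2l-2}$ shows that $A$ satisfies (1). Hence $pivotQR_k(A)=h^d\sqrt{n-k}$, while $SVD_k(A)\le\sigma_{\min}(K)$.

Put $y_j=1$ for $d<j\le k$, and $y_i=c\sum_{j>i}y_j$ for $i=d,\dots,1$. Then $\|Ky\|^2=h^{2d}(k-d)$. As $h\to0$,
$$\|y\|^2\to(k-d)+(k-d)^2\,\frac{4^d-1}{3}.$$
The claim follows from $\sigma_{\min}(K)\le\|Ky\|/\|y\|$. □

When $t\to\infty$ and $t/k\to0$, the quotient of this bound and the second bound of Proposition 1 tends to $1$. In that range, even the constant is sharp.

One full row together with a bidiagonal part already gives the whole dense worst case.

**Proposition 5** *Let $k<n$. Let $P$ consist of the whole first row, the positions $(i,i-1)$ and $(i,i)$ for $2\le i\le k$, and the position $(k+1,k)$. Then $|P|=n+2k-1$ and*
$$\Lambda_k(P)=\sqrt{\frac{4^k-1}{3}(n-k)+1}.$$

*Proof* The upper bound is Theorem 1. Fix $0<c<1$, and let $W$ be the $(k+1)\times n$ matrix with rows $f_i^T$, where
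$$f_i=e_i-c\sum_{j>i}e_j\quad(i\le k),\qquad f_{k+1}=\sum_{j>k}e_j .$$
We have $f_i-f_{i-1}=(1+c)e_i-e_{i-1}$ for $2\le i\le k$, and $f_{k+1}+f_k/c=e_k/c$. Thus $LW\in\mathcal M(P)$ for a unit lower bidiagonal matrix $L$.

Let $\Sigma=\operatorname{diag}(1,h,\dots,h^k)$, $R=\Sigma W$ and $A=\Sigma LW\in\mathcal M(P)$. Then $A=(\Sigma L\Sigma^{-1})R$, and $\Sigma L\Sigma^{-1}\to I$ as $h\to0$. The distances $d(E,j)$, the truncation errors for a fixed choice of columns, and the singular values of $A$ therefore agree with those of $R$ up to factors $1+o(1)$.

For $R$, with $E=\{1,\dots,l-1\}$ and $l\le k$, we have $d(E,l)=h^{l-1}$ and $d(E,j)=(c+o(1))h^{l-1}$ for $j>l$. So pivoted QR selects the columns $1,\dots,k$ of $A$ when $h$ is small, and $pivotQR_k(A)=(1+o(1))h^k\sqrt{n-k}$.

Put $y_j=1$ for $j>k$, and $y_i=c\sum_{j>i}y_j$ for $i=k,\dots,1$. The row space of $R$ consists of the vectors that are constant on $\{k+1,\dots,n\}$, so it contains $y$. Hence $\sigma_{k+1}(R)\le\|Ry\|/\|y\|=h^k(n-k)/\|y\|$, and
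$$\Lambda_k(P)^2\ge\frac{\|y\|^2}{n-k}=1+(n-k)\,c^2\sum_{i=0}^{k-1}(1+c)^{2i}.$$
Let $c\to1$. □

### 5.3 Further examples

**Example 1** Let $P$ be a square pattern that contains the diagonal. Draw an arc $j\to i$ for each $(i,j)\in P$, and suppose that all indices are reachable from one of them. The first $k+1$ indices met in a search form a $(k,k+1)$-tree. Hence $\Lambda_k(P)\ge2^{(k-1)/4}$ for every $k<n$. This covers all irreducible patterns that contain the diagonal, all nondiagonal bands, and the diagonal together with one full column.

**Example 2** Suppose that deleting $d$ rows of $P$ leaves a block diagonal pattern whose blocks have at most $b$ columns. At most $d$ edges of a $(k,t)$-tree belong to the deleted rows. Removing these edges leaves at most $d+1$ subtrees, each inside one block. Hence $\tau_k(P)\le(d+1)b$.

In particular, if $X$ has $d$ rows and $D$ is diagonal, then $A=\binom XD$ satisfies
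$$\rho_k(A)\le\sqrt{\frac{4^d+2}{3}(k+1)(n-k)}$$
for every $k<\operatorname{rank}A$.

**Example 3** Let $P$ be the vertex–edge incidence pattern of a tree with $n$ edges and diameter $\Delta$. Every column has two positions, so a $(k,t)$-tree must have $p(i)=i-1$. Its first $t$ columns then form a path with $t$ edges.

Conversely, root the tree at one end of a longest path, and match every edge with its endpoint farther from the root. Numbering the path from its other end gives a $(k,\min(k+1,\Delta))$-tree. Hence $\tau_k(P)=\min(k+1,\Delta)$. All these patterns have $2n$ positions, but the ratio is polynomial in $n$ for a complete binary tree and can be exponential in $k$ for a path.

**Example 4** Cholesky decomposition of $G=A^TA$ with diagonal pivoting makes the same choices as pivoted QR of $A$. Its 2-norm error divided by $\sigma_{k+1}(G)$ is $\rho_k(A)^2$.

Let $\Gamma$ be a graph on $n>k$ vertices whose largest component has $b$ vertices, and let $t=\min(b,k+1)$. Consider the positive semidefinite matrices of rank greater than $k$ whose off-diagonal nonzeros lie on the edges of $\Gamma$. The least upper bound of the Cholesky ratio over these matrices lies between
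$$3\cdot2^{\lfloor(t-1)/2\rfloor}-2\qquad\text{and}\qquad2^{2t-1}(k+3-t)(n-k).$$
For the upper bound, apply Proposition 1 to the block diagonal matrix $G^{1/2}$. For the lower bound, apply Proposition 2 to the pattern formed by the diagonal and the positions $(i,p(i))$ of a subtree of $\Gamma$ with $t$ vertices. Thus every connected graph permits a ratio exponential in $k$.

## 6 Conclusion

The preceding results give the following theorem.

**Theorem 2** *Let $k\ge1$, let $P$ be a pattern with $n$ columns that admits rank greater than $k$, and let $t=\tau_k(P)$. Then*
$$2^{(t-2)/4}\le\Lambda_k(P)\le2^{t-1}\sqrt{2(k+3-t)(n-k)}.$$
*Furthermore, whenever $2\le t\le k+1\le n$, each of the two bounds is attained within a factor of $6$ by some pattern with $n$ columns and $\tau_k=t$.*

*Proof* The inequalities are contained in Propositions 1 and 2.

For the sharpness of the lower bound, take the direct sum of a bidiagonal pattern of order $t$ and a diagonal pattern of order $n-t$. It has $\tau_k=t$ by Lemma 2. Proposition 3 applies, and $(2+2\sqrt2)2^{1/4}<6$.

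For the sharpness of the upper bound, use Proposition 4 if $t\le k$, and the full pattern with Theorem 1 if $t=k+1$. We have $(4^{t-1}-1)/3\ge4^{t-2}$, and $k+1-t\ge(k+3-t)/3$ when $t\le k$. So the square of the upper bound is at most $24\,\Lambda_k(P)^2$ in both cases. □

Consequently, on a family of patterns and ranks, pivoted QR is guaranteed to be within a factor polynomial in $n$ of SVD if and only if $\tau_k(P)=O(\log n)$. This answers the question of [12] for restrictions on the positions of the nonzeros, as far as polynomial bounds are concerned.

## 7 Future work

Theorem 2 does not give the exact value of $\Lambda_k(P)$ for a general pattern. By Corollary 1 and Proposition 5, patterns with the same $\tau_k$ can have different exponential rates, so a finer invariant would be needed for this. In addition, our lower bounds use strongly graded entries, as does the extremal matrix of [12]. We do not know how the classification changes when the magnitudes of the nonzero entries are confined to a fixed range.
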